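# Admissibility of Q-Learning at Every Time: The Optimal Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and DeJong (2005) call Q-learning admissible if, with probability $1-\delta$, no Q-value is more than $\epsilon$ below its optimal value. Known guarantees for a constant learning rate depend on the length of the run or on how often the rarest state is visited. We remove both dependencies. Suppose that the initial values are optimistic and that every action is always chosen with probability at least $\eta$. With $S$ states and horizon $H=1/(1-\gamma)$, a rate of order
$$\frac{\epsilon^2}{H^3S\ln(4/\eta)+H^2\ln(1/\delta)}$$
is admissible at every time, in every MDP, however the exploration depends on the past. We prove that this order is optimal when $S$ is at least a constant multiple of $H$ and $\eta$ is small. As a consequence, standard epsilon-greedy Q-learning is near-optimal on every time interval of polynomial length.

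## 1 Introduction

A model-based reinforcement learner accumulates its experience. A direct learner with a constant learning rate $\alpha$ forgets it, since each Q-value reflects roughly its last $1/\alpha$ samples. Sooner or later those samples are unlucky. The learner may then avoid the action, and so preserve the error for a very long time.

Lim and DeJong (2005) study this danger through *admissibility*, the requirement that $Q\ge Q^*-\epsilon$ with probability $1-\delta$. For rewards bounded by 1, their Proposition 1 states that optimistic initial values and
$$\alpha\le \frac{2\epsilon^2}{H^4\ln(2/\delta)}$$
suffice. As they note, the failure probability accumulates over updates, so for a run of length $t$ their argument needs $\ln(t/\delta)$ in place of $\ln(1/\delta)$. Some dependence on $t$ is unavoidable for a purely greedy learner (Section 4).

We ask whether a little random exploration allows a single polynomially small learning rate to work for all time. A recovery argument does not settle this. An MDP can have transient states and arbitrarily small transition probabilities, so the time needed to repair an error has no bound in terms of its size. Nevertheless the answer is yes.

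* Proposition 1 shows that the rate in the abstract is admissible at every time. It assumes nothing about the transition probabilities. Since $\eta$ enters logarithmically, even exponentially rare exploration is enough.
* The same proposition covers runs of length $t$ under arbitrary exploration. With $A$ actions, it replaces $H^4\ln(t/\delta)$ by a quantity of order $H^3\ln(2+\alpha t)+H^2\ln(SA/\delta)$.
* Proposition 2 shows that the all-time rate is optimal up to a constant factor, in the parameter range stated there. The factor $S\ln(1/\eta)$ is necessary even for the ordinary epsilon-greedy rule.

## 2 Previous Work

Koenig and Simmons (1996) used admissible Q-values in deterministic domains. Even-Dar and Mansour (2001) proved that greedy Q-learning reaches a near-optimal policy from sufficiently large initial values. The tendency of a learner to retain unlucky estimates is known as sticking (Kaelbling, 1990) or the hot stove effect (Denrell and March, 2001). Efficient direct algorithms avoid it by changing the update, through delays and bonuses (Strehl et al., 2006; Jin et al., 2018). We keep the standard update.

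For that update, Li et al. (2024) found the sharp horizon dependence under a fixed ergodic behavior policy. The closest result to ours for finite runs is the envelope argument of Peng (2026, Section 4). It is stated for a fixed behavior policy, and yields admissibility up to time $t$ at a rate of order $\epsilon^2/(H^3\ln(SAt/\delta))$. The improvement from $H^4$ to $H^3$ is therefore known for finite runs. That rate tends to zero as $t$ grows.

Bounds that hold at all times depend on coverage. Chen et al. (2024) assume a fixed ergodic behavior policy. Lee (2026) bounds underestimation separately under independent sampling, in terms of the smallest sampling probability. Nanda and Chen (2025) allow a smoothed greedy policy, provided some reference policy is irreducible. Their steady-state bound contains the factor $\eta^{-3r-1}\mu_{\min}^{-3}$, where $\mu_{\min}$ is the least stationary probability of the reference chain and the connectivity parameter $r$ can be as large as $S-1$. These works also bound overestimation, which we do not. Our one-sided bound needs no coverage, and it is linear in $S\ln(1/\eta)$ where that factor is exponential.

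We borrow several ideas. Comparison with a fixed optimal policy is standard (Wainwright, 2019; Lee, 2026). The quadratic correction in Lemma 1 is a form of the total variance argument (Azar et al., 2013), close to Peng's variance certificate. Lemma 3 is a relative perturbation bound of a known type (O'Cinneide, 1993; Solan, 2003). Lemma 6 is a standard estimate for random signs (see Montgomery-Smith, 1990). We prove the versions we need. The main new steps are Lemmas 4 and 5 and Tasks C and D.

## 3 Admissibility at Every Time

Consider an MDP with $S$ states, $A$ actions, rewards in $[-1,1]$ and discount $0\le\gamma<1$. Put $H=1/(1-\gamma)$. Let $\mathcal F_t$ be the history through the state $s_t$, and write $x_t=(s_t,a_t)$. Given $\mathcal F_t$ and $x_t$, the law of $(r_t,s_{t+1})$ depends only on $x_t$, and its state marginal is $P(\cdot\mid x_t)$. For $0<\alpha\le1$, the learner changes one entry per step:
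$$Q_{t+1}(x_t)=(1-\alpha)Q_t(x_t)+\alpha\big(r_t+\gamma V_t(s_{t+1})\big),\qquad V_t(s)=\max_aQ_t(s,a).$$
We always assume $Q_0\ge Q^*$, so $Q_t\ge-H$ for all $t$.

An exploration strategy is *$\eta$-soft* if $\Pr(a_t=a\mid\mathcal F_t)\ge\eta$ for all $a$ and $t$. Every strategy is $0$-soft. The *$\omega$-greedy* strategy chooses a uniform action with probability $\omega$ and a greedy action otherwise. It is $(\omega/A)$-soft.

**Definition 1.** *The learner is $(\epsilon,\delta)$-admissible at time $t$ if, with probability at least $1-\delta$, we have $Q_t(x)\ge Q^*(x)-\epsilon$ for every pair $x$.*

The probability is taken at each time separately. With a constant rate one cannot in general ask for a single event covering all times, because arbitrarily long runs of bad rewards occur.

We measure underestimation by an exponential potential. Fix $0<\epsilon\le H$ and define
$$\theta=\frac{\epsilon}{4H^2},\qquad f(v)=v-2\theta(H^2-v^2),$$
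$$W_t(x)=\exp\Big(\frac\theta\alpha\big[f(Q^*(x))-Q_t(x)\big]\Big),\qquad \Phi_t=\sum_xW_t(x).$$
On $[-H,H]$ we have $v-\epsilon/2\le f(v)\le v$, so $W_0\le1$. Fix an optimal policy $\pi^*$ and write $x_t^*=(s_t,\pi^*(s_t))$.

**Lemma 1.** *There are $\mathcal F_{t+1}$-measurable variables $Z_t\in[\frac12,2]$ with $\mathbb E[Z_t\mid\mathcal F_t,x_t]=1$ such that, for every $\kappa>0$ and $M=(2/\kappa)^H$,*
$$W_{t+1}(x_t)\le(1-\alpha)Z_tW_t(x_t)+\alpha\kappa\big(W_t(x^*_{t+1})+M\big).\tag{1}$$

*Proof.* On $[-H,H]$ we have $0\le f'\le2$ and $f''=4\theta\ge\theta (f')^2$. Hence $e^{-\theta f}$ is concave there. Also $f$ maps this interval onto itself.

For $|r|\le1$ and $|v|\le H$, convexity gives $(r+\gamma v)^2\le(1-\gamma)H^2+\gamma v^2$. Therefore
$$f(r+\gamma v)\le r+\gamma f(v).\tag{2}$$

Let $Y=r_t+\gamma V^*(s_{t+1})$, which has conditional mean $Q^*(x_t)$, and set
$$Z_t=e^{-\theta f(Y)}\big/\mathbb E[e^{-\theta f(Y)}\mid\mathcal F_t,x_t].$$
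Since $2\theta H\le\frac12$, we have $Z_t\in[\frac12,2]$. Jensen's inequality gives $e^{\theta[f(Q^*(x_t))-f(Y)]}\le Z_t$. Using (2), the bound $V_t(s_{t+1})\ge Q_t(x_{t+1}^*)$, and then the inequality of arithmetic and geometric means,
$$W_{t+1}(x_t)\le Z_tW_t(x_t)^{1-\alpha}W_t(x_{t+1}^*)^{\alpha\gamma}\le(1-\alpha)Z_tW_t(x_t)+2\alpha W_t(x^*_{t+1})^\gamma .$$
Finally, $2w^\gamma\le\kappa w$ when $w\ge M$, and $2w^\gamma\le\kappa M$ when $w\le M$. □

Lemma 1 lets us weaken the interaction between Q-values to any level $\kappa$, at a cost of $H\ln(2/\kappa)$ in the exponent. Two simple choices handle finite runs.

**Lemma 2.** *Every strategy satisfies $\mathbb E\Phi_t\le4SA(2+2\alpha t)^H$. If $\eta>0$, every $\eta$-soft strategy also satisfies $\mathbb E\Phi_t\le2SA+\alpha t(4/\eta)^H$.*

*Proof.* By (1), $\mathbb E\Phi_{u+1}+M\le(1+\alpha\kappa)(\mathbb E\Phi_u+M)$. Taking $\kappa=1/(1+\alpha t)$ gives $\mathbb E\Phi_t\le eSA+(e-1)M\le4SAM$.

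For the second bound take $\kappa=\eta/2$ and let $w_u=\mathbb EW_u(x_u)$. Only the entry $x_u$ changes at step $u$, so
$$W_u(x^*_{u+1})\le W_u(x_u)+W_{u+1}(x^*_{u+1}).$$
Softness gives $\mathbb EW_{u+1}(x^*_{u+1})\le w_{u+1}/\eta$. Thus (1) implies
$$\mathbb E\Phi_{u+1}-\mathbb E\Phi_u\le\tfrac\alpha2(w_{u+1}-w_u+M).$$
Sum over $u<t$ and use $w_t\le\mathbb E\Phi_t$. □

To remove $t$, we must limit how far a strategy can arrange to stop visiting a pair just when its estimate is low. For the next three lemmas assume $\eta>0$, and put
$$\Gamma=4/\eta,\qquad K=8\Gamma^{2S+1}.$$
A *walk* is any process $s_0,a_0,s_1,\dots$ in which the conditional law $q$ of $(a_j,s_{j+1})$, given the past, satisfies
$$\tfrac\eta2P(s'\mid s_j,a)\le q(a,s')\le2P(s'\mid s_j,a).\tag{3}$$
The past may include auxiliary information. The trajectory of an $\eta$-soft learner, from any time on, is a walk.

For a set $X$ of pairs, let $U_X(L)$ be the supremum of $\mathbb E\,\#\{j<L:x_j\in X\}$ over all walks and starting states. It is nondecreasing in $L$, and $U_X(kL)\le kU_X(L)$.

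Now fix a pair $y$. Let $\mu=P(\cdot\mid y)$ and $\chi_j=(1-\alpha)^{\#\{i<j\,:\,x_i=y\}}$. If each use of $y$ kills the walk with probability $\alpha$, then $\chi_j$ is the probability, given the path, of being alive at time $j$. With suprema over walks whose initial state has law $\mu$, define
$$n_X(L)=\sup\mathbb E\sum_{j<L}\chi_j\mathbf 1\{x_j\in X\},\qquad g(L)=\sup\mathbb E\chi_{L-1}.$$

**Lemma 3.** *Let $0<\beta<1$. Let $v^+(s)$ and $v^-(s)$ be the largest and smallest values of $\mathbb E\sum_j\beta^j\chi_j\mathbf 1\{x_j\in X\}$ over walks from $s$. Then $v^+\le\Gamma^{2S}v^-$.*

*Proof.* Choosing a walk is a finite discounted control problem whose actions are the vertices of the polytopes (3). Each extreme is therefore attained, from all states at once, by a stationary walk (Puterman, 1994, Chapter 6). It suffices to show that changing the law $q$ at one state $z$ multiplies the value $v$ of a stationary walk by at most $\Gamma^2$.

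Splitting at the first visit to $z$ gives $v(s)=\phi(s)+\psi(s)v(z)$, where $\phi\ge0$ and $\psi\in[0,1]$ do not depend on $q$. Let $\beta_a=\beta(1-\alpha)$ if $(z,a)=y$, and $\beta_a=\beta$ otherwise. Then
$$v(z)=\frac{\sum_{a,s'}q(a,s')\,[\mathbf 1\{(z,a)\in X\}+\beta_a\phi(s')]}{\sum_{a,s'}q(a,s')\,[1-\beta_a\psi(s')]}.$$
All the brackets are nonnegative. By (3), each sum changes by a factor between $1/\Gamma$ and $\Gamma$. □

The next lemma says that a pair which some walk visits often cannot be avoided for long by another.

**Lemma 4.** *(a) For all $X$ and $L$, we have $\alpha\,U_y(L)\,n_X(L)\le K\,U_X(L)$.*

*(b) If $b_1,b_2,\ldots\ge0$ and $b_1+\dots+b_L\le U_y(L)$ for all $L$, then $\alpha\sum_Lb_Lg(L)\le8S^2K$.*

*Proof.* (a) Take $\beta=2^{-1/L}$, and write $\mu v=\sum_s\mu(s)v(s)$. By Lemma 3,
$$n_X(L)\le2\mu v^+\le2\Gamma^{2S}\mu v^-.$$
Along every path, summing a geometric series gives
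$$\alpha\sum_{u<j}\mathbf 1\{x_u=y\}(1-\alpha)^{\#\{u<i<j\,:\,x_i=y\}}\le1 .$$
Multiply by $\beta^j\mathbf 1\{x_j\in X\}$, sum over $j$, and take expectations under any walk. The right side is at most $\sum_{k\ge0}2^{-k}U_X(L)=2U_X(L)$.

Given the past and $x_u=y$, the law of $s_{u+1}$ is at least $\mu/\Gamma$, by (3). So the left side is at least
$$\alpha\sum_{u<L}\beta^{u+1}\Pr(x_u=y)\,\frac{\mu v^-}{\Gamma}.$$
Here $\beta^{u+1}\ge\frac12$. Taking the supremum over walks gives $\alpha U_y(L)\mu v^-\le4\Gamma U_X(L)$, which proves (a).

(b) When $X$ is the set of all pairs, $U_X(L)=L$ and $n_X(L)\ge Lg(L)$. Thus
$$\alpha U_y(L)g(L)\le K.\tag{4}$$
Summing (4) over all time scales would lose a logarithm of the run length. We show that only $S$ scales matter.

For a state $z$, let $c_z$ be the supremum of the probability of reaching $z$ alive from $\mu$. Let $\rho_z$ be the supremum of the probability of returning alive from $z$ to $z$. The probability of at least $k$ live visits to $z$ has supremum $c_z\rho_z^{k-1}$. Indeed, conditioning at successive visits gives this upper bound, and concatenating nearly optimal walks approaches it.

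A walk with $k$ live visits to $z$ is alive at time $k-1$. A walk alive at time $L-1$ has made at least $\lceil L/S\rceil$ live visits to some state. Hence
$$c_z\rho_z^{k-1}\le g(k),\qquad g(L)\le\sum_zc_z\rho_z^{\lceil L/S\rceil-1}.\tag{5}$$

If $\rho_z=1$, then (4) and (5) give $\alpha c_zU_y(L)\le K$ for every $L$, so $\alpha c_z\sum_Lb_L\le K$. Otherwise let $\ell$ be the least positive integer with $\rho_z^\ell\le\frac12$. Then $c_z\le2g(\ell)$, so $\alpha c_zU_y(\ell)\le2K$. Grouping $L$ into blocks of length $S\ell$,
$$\alpha c_z\sum_Lb_L\rho_z^{\lceil L/S\rceil-1}\le\alpha c_z\sum_{k\ge0}2^{-k}U_y\big((k+1)S\ell\big)\le4S\alpha c_zU_y(\ell)\le8SK.$$
Now sum over $z$. □

**Lemma 5.** *Every $\eta$-soft strategy satisfies $\mathbb E\Phi_T\le2SA+\Gamma^{8SH}$ for all $T$.*

*Proof.* Use Lemma 1 with $\kappa=1/(18S^3AK)$. Fix $T$, and let $R$ be the least number such that
$$\mathbb E\sum_{u\in I}\mathbf 1\{x_u\in X\}\Phi_u\le R\,U_X(|I|)\tag{6}$$
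for all sets $X$ and all intervals $I\subseteq\{0,\dots,T\}$. It is finite because $\Phi_u$ is bounded and the trajectory is a walk. Put $G_u=\kappa(\Phi_u+M)$ and $R'=\kappa(R+M)$. For each pair $y$ and each such interval,
$$\mathbb E\sum_{u\in I}\mathbf 1\{x_u=y\}G_u\le R'U_y(|I|).\tag{7}$$

Fix $y$. Let $\Pi_{u,v}$ be the product of $(1-\alpha)Z_j$ over the times $u\le j<v$ with $x_j=y$. Iterating (1) gives, for $t\le v$,
$$W_v(y)\le W_t(y)\Pi_{t,v}+\alpha\sum_{t\le u<v}\mathbf 1\{x_u=y\}G_u\Pi_{u+1,v}.\tag{8}$$

The factors $Z_j$ at the visits to $y$ define a change of measure. It leaves the conditional action probabilities unchanged and multiplies transition probabilities by numbers in $[\frac12,2]$. The trajectory is therefore still a walk under the new measure, and the remaining powers of $1-\alpha$ are its survival weights. Also, under the original measure, $s_{u+1}$ has law $\mu$ given $\mathcal F_u$ and $x_u=y$. Consequently, for $u<t$ in the first line and for all $u,t,L$ in the others,
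$$\begin{aligned}
\mathbb E[\Pi_{u+1,t}\mid\mathcal F_u,x_u=y]&\le g(t-u),\\
\mathbb E\Big[\sum_{u<v\le u+L}\Pi_{u+1,v}\mathbf 1\{x_v\in X\}\,\Big|\,\mathcal F_u,x_u=y\Big]&\le n_X(L),\\
\mathbb E\Big[\sum_{t\le v<t+L}\Pi_{t,v}\mathbf 1\{x_v\in X\}\,\Big|\,\mathcal F_t\Big]&\le U_X(L).
\end{aligned}\tag{9}$$

First apply (8) between times $0$ and $t\le T$. Set $b_L=\mathbb E[\mathbf 1\{x_{t-L}=y\}G_{t-L}]/R'$ for $L\le t$, and $b_L=0$ otherwise. By (7), this sequence satisfies the hypothesis of Lemma 4(b). With the first line of (9), we get
$$\mathbb EW_t(y)\le1+8S^2KR'.$$

Next let $I=\{t,\dots,t+L-1\}\subseteq\{0,\dots,T\}$. Multiply (8) by $\mathbf 1\{x_v\in X\}$ and sum over $v\in I$. The other two lines of (9), together with (7) and Lemma 4(a), give
$$\mathbb E\sum_{v\in I}\mathbf 1\{x_v\in X\}W_v(y)\le\mathbb EW_t(y)\,U_X(L)+\alpha R'U_y(L)n_X(L)\le(1+9S^2KR')U_X(L).$$
Sum over $y$. By the minimality of $R$,
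$$R\le SA(1+9S^2KR')=SA+\tfrac12(R+M),$$
so $R\le2SA+M$. Taking $I=\{T\}$ and all pairs in (6) gives $\mathbb E\Phi_T\le R$.

Finally, $A\le1/\eta$ and $72S^3\le4^{4S}$, so $2/\kappa=288S^3A\Gamma^{2S+1}\le\Gamma^{8S}$. Hence $M\le\Gamma^{8SH}$. □

We can now state the main result. Terms containing $1/\eta$ are infinite when $\eta=0$.

**Proposition 1.** *Let $Q_0\ge Q^*$, $0<\epsilon\le H$ and $0<\delta\le1$. In every MDP and under every $\eta$-soft strategy, Q-learning is $(\epsilon,\delta)$-admissible at time $t$ if*
$$\alpha\le\frac{\epsilon^2}{8H^2\big(D+\ln(4SA/\delta)\big)},$$
*where*
$$D=\min\Big\{H\ln(2+2\alpha t),\ \ H\ln\tfrac4\eta+\ln(1+\alpha t),\ \ 8HS\ln\tfrac4\eta\Big\}.$$
*In particular, it is admissible at every time if*
$$\alpha\le\alpha^*:=\frac{\epsilon^2}{72H^3S\ln(4/\eta)+8H^2\ln(1/\delta)}.\tag{10}$$

*Proof.* Lemmas 2 and 5 give $\mathbb E\Phi_t\le4SAe^D$. By Markov's inequality, with probability at least $1-\delta$ every pair satisfies
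$$Q_t(x)\ge f(Q^*(x))-\frac\alpha\theta\big(D+\ln(4SA/\delta)\big)\ge Q^*(x)-\frac\epsilon2-\frac\epsilon2.$$
For (10), use $4SA\le(4/\eta)^S$. □

Lim and DeJong proposed admissibility as a step toward a polynomial performance bound. Proposition 1 gives such a bound on every interval of an unending run.

**Corollary 1.** *Let $0<\epsilon\le H$. Run $\omega$-greedy Q-learning with $Q_0\equiv H$, $\omega=\epsilon/H^2$ and $\alpha=\alpha^*$, where $\eta=\omega/A$ and $\delta=\epsilon/H$. Let $J_u=\sum_{k\ge0}\gamma^kr_{u+k}$ be the return actually received from time $u$. Then*
$$\frac1L\sum_{u=t}^{t+L-1}\mathbb E\big[V^*(s_u)-J_u\big]\le7\epsilon$$
*for every $t\ge0$ and every $L\ge 6SAH^2/(\alpha\epsilon)$. This threshold is $O\big(S^2AH^5\epsilon^{-3}\ln(4AH/\epsilon)\big)$.*

*Proof.* All sums below are over the interval. The entries stay in $[-H,H]$, so the total change of the table satisfies
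$$\alpha\sum\big(r_u+\gamma V_u(s_{u+1})-Q_u(x_u)\big)\ge-2HSA.$$
Substitute $r_u=J_u-\gamma J_{u+1}$, and use $V_u(s_{u+1})\le V_{u+1}(s_{u+1})+2\alpha H$ and $\mathbb EQ_u(x_u)\ge\mathbb EV_u(s_u)-2H\omega$. Telescoping gives
$$\sum\mathbb E[V_u(s_u)-J_u]\le4H^2+\frac{2H^2SA}\alpha+2H^2L(\omega+\alpha)\le4\epsilon L.$$
By Proposition 1, $\mathbb E[V^*(s_u)-V_u(s_u)]\le\epsilon+2H\delta=3\epsilon$ for every $u$. □

Algorithms with bonuses learn faster than this. The point of the corollary is that the unmodified algorithm, with fixed parameters, both learns in polynomial time and retains its performance.

## 4 Hard Tasks

We first recall why $\eta>0$ is needed.

**Task A** has one state, $\gamma=0$ and $Q_0\equiv1$. Action 1 pays $\pm1$ with mean $\frac12$, and action 2 pays 0. The estimate of action 2 is never negative. If a greedy learner used action 1 infinitely often, a long run of losses would almost surely make its estimate negative, after which it would never be used. So eventually only action 2 is used. Its estimate tends to 0, and hence the final estimate of action 1 is at most 0. For every constant $\alpha$ and every $\epsilon<\frac12$, the probability of failure tends to 1.

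### 4.1 Limits on the Learning Rate

For the remaining tasks we need a lower bound on the chance of bad luck. Let $0<\eta\le\frac14$ and $N=\lceil\alpha^{-1}\ln(1/\eta)\rceil$, so that $(1-\alpha)^N\le\eta$.

**Lemma 6.** *Let $\eta\le\Delta\le1/32$. Start from $u\in[-1,1]$ and apply $u\leftarrow(1-\alpha)u+\alpha\zeta$ a fixed number $n\ge N$ of times, with independent uniform signs $\zeta$. The result is at most $-\Delta$ with probability at least $p(\Delta)=\exp(-4-610\Delta^2/\alpha)$.*

*Proof.* The initial value contributes at most $\Delta$. The last $\lceil1/(2\alpha)\rceil$ signs have weights at least $\alpha/2$. Form $k=\lceil256\Delta^2/\alpha\rceil$ disjoint groups of them, each of size at least $1/(4\alpha k)$.

The weighted sum of a group has standard deviation at least $\frac14\sqrt{\alpha/k}$, and its fourth moment is at most three times its squared variance. By symmetry and the Paley–Zygmund inequality, it is at most $-\frac18\sqrt{\alpha/k}$ with probability at least $3/32$. The remaining signs have a nonpositive sum with probability at least $\frac12$. So with probability at least $\frac12(3/32)^k\ge p(\Delta)$, the signs contribute at most $-\frac18\sqrt{\alpha k}\le-2\Delta$. □

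**Proposition 2.** *There are absolute constants $c,C,C'>0$ with the following property. Suppose that*
$$\gamma\ge\tfrac12,\quad S\ge CH,\quad\epsilon\le cH,\quad\delta\le e^{-10},\quad0<\eta\le\tfrac14,\quad\eta\ln(1/\eta)\le c\epsilon/H^2.$$
*Consider all MDPs with $S$ states and two actions, with $Q_0=Q^*$.*

*(a) If the rate $\alpha$ is $(\epsilon,\delta)$-admissible at every time in all of them, under every $\eta$-soft strategy, then*
$$\alpha\le\frac{C'\epsilon^2}{H^3S\ln(1/\eta)+H^2\ln(1/\delta)}.$$

*(b) If this is required only under the $2\eta$-greedy strategy, then still*
$$\alpha\le\frac{C'\epsilon^2}{H^2S\ln(1/\eta)+H^2\ln(1/\delta)}.$$

Part (a) matches (10) up to a constant. Apart from a logarithmic and a constant factor, the restriction on $\eta$ is the one used for near-optimal behavior in Corollary 1.

*Proof.* We build three tasks from common parts, padding with unreachable states when needed.

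Each task begins at a *hub*. Its action *stay* is a self-loop with reward 1, and its action *start* has reward 0. The estimated value of the hub is always $H$, and *stay* is always strictly greedy. A *trip* runs from one visit to the hub to the next.

Let $h=\lceil H\rceil$. An *exit with payoff* $w\in[-1,1]$ is a transition with reward 0 into a line of $h$ states. On the line, both actions pay $w$ and move forward, ending at the hub. Exits with the same payoff share a line. Estimates on a line never change, so the update target of the exit is $m+\sigma w$, where
$$m=\gamma^{h+1}H,\qquad\sigma=\gamma H(1-\gamma^h)\in[H/4,H].$$
A *noisy exit* has payoff $\pm1$ with equal probabilities. Its normalized estimate $u=(Q-m)/\sigma$ has optimal value 0 and evolves as in Lemma 6.

Put $\epsilon'=\epsilon/\sigma\le4c$. Our assumptions give $H\eta\ln(1/\eta)\le c\epsilon'$. In particular, for small $c$, we have $\eta\le\epsilon'$ and $h\le1/\eta$.

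**Task B: the confidence term.** Let *start* be a noisy exit. Under the $2\eta$-greedy strategy its update times are independent of its payoffs. For large $t$, it has been updated at least $N$ times with probability at least $\frac12$. Admissibility therefore requires $p(2\epsilon')/2\le\delta$. In both (a) and (b), this gives
$$\alpha\le4880\,\epsilon'^2/\ln(1/\delta)\le488\,\epsilon'^2.\tag{11}$$

**Task C: a relay.** Here the strategy waits for a rare error and then copies it into states that are visited less and less often.

Let $d=2h$. Each of the states $z_0,\dots,z_d$ has an action *leave*, which is an exit with payoff $-1$, and an action *link*. At $z_0$, *link* is a noisy exit. At $z_i$ with $i\ge1$, it pays $(1-\gamma)m$ and moves to $z_{i-1}$. The normalized link estimates $u_i$ have optimal value 0 and stay in $[-1,1]$. For $i\ge1$ they are updated by
$$u_i\leftarrow(1-\alpha)u_i+\alpha\gamma u_{i-1}.$$

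The remaining $\ell=S-4h-2\ge\max(h,S/2)$ states form a corridor with zero rewards. In each, one action advances and the other returns to the hub. Put $\lambda=(2\eta)^\ell$ and $\nu=2^{-\ell}/8$. The transitions into the relay are as follows.

* *Start* enters the corridor with probability $\frac12$, and moves to $z_{2j}$ with probability $2\nu\lambda^j$, for $0\le j\le h$.
* Advancing from the last corridor state moves to $z_{2j+1}$ with probability $\lambda^j/2$, for $0\le j<h$.
* All remaining probability leads to the hub.

The strategy chooses *start* with probability $\frac12$. In the corridor it advances with probability $\frac12$ in *fast* mode and $\eta$ in *slow* mode. A trip thus enters the relay at $z_{2j}$ with probability $\nu\lambda^j$. It enters at $z_{2j+1}$ with probability $\nu\lambda^j$ in fast mode and $\nu\lambda^{j+1}$ in slow mode.

The strategy runs phases $0,\dots,d$, each made of whole trips. In phase $i$ it chooses *link* with probability $\frac12$ at $z_i$ and $\eta$ elsewhere. Put $\Delta=128\epsilon'$.

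* Phase 0 is fast. It checks $u_0$ after every $N$ updates and ends when $u_0\le-\Delta$.
* Phase $i\ge1$ is fast for odd $i$ and slow for even $i$. It ends after $N$ updates of $u_i$.
* After phase $d$, *link* has probability $\eta$ everywhere.

This strategy is $\eta$-soft. We show that admissibility fails if $p(\Delta)\ge\lambda^h$.

Let $\nu_i=\nu\lambda^{\lfloor i/2\rfloor}$. Phase 0 takes at most $2N/(\nu p(\Delta))\le2N/\nu_d$ trips in expectation. In phase $i\ge1$, the entry probabilities at $z_{i-1}$ and $z_i$ both equal $\nu_i$, and the total entry probability at levels $i-1$ and above is at most $4\nu_i$. The phase therefore takes at most $2N/\nu_i$ trips in expectation. The number $N_i$ of updates of $u_{i-1}$ during it satisfies $\mathbb EN_i\le8\eta N$.

Given the past, a trip has expected length at most $3+4\nu(3h+1)\le4$. Since $\sum_{i=1}^d1/\nu_i\le4/\nu_d$, all phases together take at most $40N/\nu_d$ steps in expectation. With probability at least $\frac34$, they end by the deterministic time $t=\lceil160N/\nu_d\rceil$. The number $N'$ of updates of $u_d$ after phase $d$ and before time $t$ satisfies $\mathbb EN'\le\eta\nu_dt\le161\eta N$.

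Let $v_i$ be the value of $u_i$ at the end of phase $i$. Each update moves a normalized estimate by at most $2\alpha$, so
$$v_i\le\gamma v_{i-1}+2\alpha N_i+2\eta.$$
Also $\gamma^d\ge\gamma^{3H}\ge1/64$. If the phases end by time $t$, then at that time
$$u_d\le-2\epsilon'+\Xi,\qquad\Xi=2\alpha N'+\sum_{i=1}^d(2\alpha N_i+2\eta).$$
For small $c$ we have $\mathbb E\Xi=O(H\eta\ln(1/\eta))\le\epsilon'/4$. By Markov's inequality, $u_d<-\epsilon'$ at time $t$ with probability at least $\frac12$.

Admissibility thus forces $p(\Delta)<\lambda^h$, that is,
$$4+610\Delta^2/\alpha>h\ell\ln\frac1{2\eta}\ge\tfrac14HS\ln\frac1\eta.$$
Together with (11), this proves (a).

**Task D: a row of gates.** Here the $2\eta$-greedy strategy itself preserves the error. Let
$$\ell=\Big\lceil C_1\Big(1+\frac{\epsilon'^2}{\alpha\ln(1/\eta)}\Big)\Big\rceil.$$
The absolute constant $C_1$ is chosen large first. Then $c$ is chosen small and $C$ large. By (11), we may assume $\alpha\ell\le\epsilon'/4$.

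There are gates $0,\dots,\ell$, and *start* leads to gate $\ell$. At each gate, *quit* is an exit with payoff $-3\epsilon'$, whose estimate is always $m'=m-3\epsilon$. At gate 0, *go* is a noisy exit. At gate $j\ge1$, *go* moves to gate $j-1$ and pays $(1-\gamma)m'-\sigma b_j$, where $b_j=\epsilon'\eta^{3j^2}$ for $j\ge0$. These rewards lie in $[-1,1]$.

Let $q_j=(Q(j,\textit{go})-m')/\sigma$. Gate $j$ is *open* if $q_j>0$ and *closed* if $q_j<0$. The learner chooses *go* with probability $1-\eta$ at an open gate and $\eta$ at a closed one. We have $q_0=u+3\epsilon'$, and for $j\ge1$,
$$q_j\leftarrow(1-\alpha)q_j+\alpha\big(\gamma\max(q_{j-1},0)-b_j\big),\qquad-b_j\le q_j\le2.$$
Call a trip *full* if it updates $q_0$. A full trip updates every $q_j$. Assuming admissibility, we bound the frequency of full trips from both sides.

*Step 1: whenever $q_0\ge2\epsilon'$, all gates are open.* For $j\ge1$ we have $b_j\le\eta^jb_{j-1}/16$. So the inequality $q_j\ge b_j$ holds initially, and it is preserved while $q_{j-1}\ge b_{j-1}$. From any value of $q_j$, it is restored by $k_j=\lceil\eta^j/\alpha\rceil$ updates made while $q_{j-1}\ge b_{j-1}$, because these give
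$$q_j+b_j\ge(1-e^{-\eta^j})\gamma b_{j-1}\ge2b_j.$$
Let $n=k_1+\dots+k_\ell$. Then $2\alpha n\le4\eta+2\alpha\ell\le\epsilon'$. If $q_0\ge2\epsilon'$ now, then $q_0\ge b_0$ has held since the start of the $n$-th most recent trip that updated it. The first $k_1$ of these trips restore gate 1, the next $k_2$ restore gate 2, and so on. If there have been fewer than $n$ such trips, all the inequalities have held since time 0.

*Step 2: full trips are frequent.* At any time, admissibility gives $q_0\ge2\epsilon'$ with probability at least $\frac12$. All gates then stay open until $q_0$ is next updated. The hub is reached within $\ell+h+1$ steps, and a trip with open gates is full with probability at least $\eta2^{-\ell-1}$. So every window of $B=2\ell+h+3$ steps contains at least $\eta2^{-\ell-2}$ updates of $q_0$ in expectation.

*Step 3: full trips are rare.* Let $k=\lceil\epsilon'/\alpha\rceil\le N$. Divide time into rounds, each ending with its $(N+k)$-th full trip. Given the past, the first $N$ full trips of a round leave $q_0\le-3\epsilon'$ with probability at least $p=p(6\epsilon')$. Gate 0 then stays closed for the rest of the round, since $2\alpha k<3\epsilon'$.

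On this event, consider successive stages $j=1,\dots,\ell$, stopped if the round ends. Stage $j$ lasts until $n_j=\lceil\alpha^{-1}\ln(4/b_j)\rceil$ further trips have updated $q_j$. By induction, gates $0,\dots,j-1$ are closed during it. At its end $q_j+b_j\le3(1-\alpha)^{n_j}<b_j$, so gate $j$ is closed as well and stays closed.

In stage $j$, a trip that updates $q_j$ becomes full with probability $\eta^j$. For small $c$, the expected number of full trips in all stages is therefore at most
$$\sum_{j\ge1}\eta^jn_j=O\big(\eta\ln(1/\eta)/\alpha\big)\le k/2.$$
So with probability at least $\frac12$, all gates close before the round's last full trip. Each trip is then full with probability $\eta^{\ell+2}$, and with probability at least $\frac12$ the round lasts another $\eta^{-\ell}$ steps.

Thus each round has length at least $\eta^{-\ell}$ with conditional probability at least $p/4$. At most $T\eta^\ell+1$ such rounds begin before time $T$. Hence the expected number of rounds begun before $T$ is at most $4(T\eta^\ell+1)/p$, and each contains at most $2N$ updates of $q_0$.

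*Comparison.* Letting $T\to\infty$ in Steps 2 and 3 gives $(2\eta)^{-\ell}\le32NB/(\eta p)$. Take logarithms, and use $h\le1/\eta$ and $\ln(1/\alpha)\le\epsilon'^2/\alpha+2\ln(1/\eta)$. This yields
$$\ell\ln(1/\eta)=O\big(\ln(1/\eta)+\epsilon'^2/\alpha+\ln\ell\big)$$
with an absolute implied constant, which is false for large $C_1$.

The learner is therefore not admissible at every time on Task D. Under the hypothesis of (b), this task must have more than $S$ states, so $\ell+3h+2>S$. Since $S\ge CH$, we obtain $\alpha=O(\epsilon'^2/(S\ln(1/\eta)))$. Together with (11), this proves (b). □

## 5 Conclusion

With optimistic initial values and any fixed amount of random exploration, a single learning rate keeps Q-learning admissible at every time in every MDP of a given size. In the range of Proposition 2, the largest rate that works for all $\eta$-soft strategies has order $\epsilon^2/(H^3S\ln(1/\eta)+H^2\ln(1/\delta))$.

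Two questions remain open. For the epsilon-greedy rule alone, our necessary and sufficient conditions differ by a factor $H$ in the first term. We also have not determined the best rate when $S$ is much smaller than $H$ or when $\eta$ is large.

## References

- Azar, M.G., Munos, R., Kappen, H.J. (2013): Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.
- Chen, Z., Maguluri, S.T., Shakkottai, S., Shanmugam, K. (2024): A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. *Operations Research*, 72.
- Denrell, J., March, J.G. (2001): Adaptation as information restriction: the hot stove effect. *Organization Science*, 12.
- Even-Dar, E., Mansour, Y. (2001): Convergence of optimistic and incremental Q-learning. *NIPS 14*.
- Jin, C., Allen-Zhu, Z., Bubeck, S., Jordan, M.I. (2018): Is Q-learning provably efficient? *NeurIPS 31*.
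- Kaelbling, L. (1990): *Learning in Embedded Systems*. PhD thesis, Stanford University.
- Koenig, S., Simmons, R.G. (1996): The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning*, 22.
- Lee, D. (2026): Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103.
- Li, G., Cai, C., Chen, Y., Wei, Y., Chi, Y. (2024): Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72.
- Lim, S.H., DeJong, G. (2005): Towards finite-sample convergence of direct reinforcement learning. *ECML*.
- Montgomery-Smith, S.J. (1990): The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109.
- Nanda, P., Chen, Z. (2025): A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
- O'Cinneide, C.A. (1993): Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65.
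- Peng, Y. (2026): Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
- Puterman, M.L. (1994): *Markov Decision Processes*. Wiley.
- Solan, E. (2003): Continuity of the value of competitive Markov decision processes. *Journal of Theoretical Probability*, 16.
- Strehl, A.L., Li, L., Wiewiora, E., Langford, J., Littman, M.L. (2006): PAC model-free reinforcement learning. *ICML*.
- Wainwright, M.J. (2019): Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
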